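# Short Proofs of the Error and Complexity Bounds for Identification of Diffusively-Coupled Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharf and Zelazo identify a nonlinear diffusively-coupled network by inverting a matrix of steady-state responses, and they bound the cost of any identification method from below. We give short proofs of both results. For globally convergent networks with positive weights and monotone, piecewise twice differentiable steady-state relations, Sard's theorem and one matrix identity give their almost-sure error bound for exact steady-state data. When measurements have a fixed positive relative error and the weights have no known bound, a pigeonhole argument shows that no fixed number of measurements guarantees a uniform absolute error for three or more agents. This implies their lower bounds on measurements and running time.

## I. Introduction

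The interaction graph of a multi-agent network determines its behavior, but often cannot be observed. One way to recover it is to apply small constant inputs and invert the matrix of steady-state responses. This idea underlies modular response analysis [2], and a related method is used for oscillator networks [3]. Sharf and Zelazo [1] developed it for diffusively-coupled networks with possibly discontinuous dynamics. Their main results are an error bound and an $O(n^\omega)$ operation count for their algorithm [1, Thms. 2 and 3], and a lower bound for arbitrary algorithms [1, Thm. 4]. We know of no other proofs of these results.

The analysis of the algorithm in [1] uses a null-set lemma, a linear independence argument in two cases, Gaussian elimination on the probing matrix, and a separate estimate for the inverse response matrix. The lower bound uses an asymptotic expansion of fast linear systems, a realization of positive-definite matrices by Laplacians, and a reduction from matrix inversion. Some of these steps also need repair. A continuous, piecewise smooth map need not be locally Lipschitz, as $\sqrt[3]{t}$ shows. The expansion has no relative accuracy when the input vanishes at the sampling time, and the realization can require negative weights.

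This paper uses none of the lemmas of [1]. Its contributions are as follows:

i) We prove the basis property and the error bound together, for positive weights and exact steady-state data. The Jacobian of the steady-state equation is almost surely invertible, which removes one of the two cases and all estimates of the inverse response matrix.

ii) We prove the lower bound, for noisy data and unbounded weights, by counting the possible readings on a family of networks with a common spectrum. No asymptotic expansion or reduction is needed.

The convex potential used for i) comes from the network optimization framework of [4]. Packing arguments like that in ii) are standard in identification [5] and in recovery under bounded noise [6]. The use of complete graphs with large weights is taken from [1].

Section II collects background, and Section III states the problem. Section IV analyzes the algorithm, and Section V proves the lower bound.

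*Notation.* We write $\mathrm e_i$ for the standard basis vectors, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean and operator norms. A graph $\mathcal G=(\mathbb V,\mathbb E)$ on $n$ nodes has incidence matrix $\mathcal E$, with a column $\mathrm e_i-\mathrm e_j$ for each edge $\{i,j\}$, $i<j$. The largest eigenvalue of $\mathcal E\mathcal E^\top$ is $\lambda_{\max}(\mathcal G)$. Constant signals are set upright. A null set is a set of Lebesgue measure zero.

## II. Preliminaries

### A. Networks and Their Steady-States

The agents have scalar inputs and outputs, and obey
$$\dot x_i=f_i(x_i)+q_i(x_i)(u_i+w_i),\qquad y_i=h_i(x_i),\qquad u=-\mathcal ENg(\mathcal E^\top y).$$
Here $w$ is the exogenous input, $g$ stacks the controllers $g_{ij}$, and $N=\operatorname{diag}(\nu_{ij})$ holds the edge weights. Let $k_i$ be the relation between the constant total input of agent $i$ and its steady-state output. When each $k_i^{-1}$ is a function, a steady-state satisfies $\mathrm u+\mathrm w=k^{-1}(\mathrm y)$, that is,
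$$\mathrm w=F(\mathrm y):=k^{-1}(\mathrm y)+\mathcal ENg(\mathcal E^\top\mathrm y).\tag{1}$$
It is convenient to treat nodes and edges alike by writing
$$F(\mathrm y)=\sum_{a\in A}\varphi_a(a^\top\mathrm y)\,a.\tag{2}$$
The set $A$ contains the vectors $a=\mathrm e_i$, with $\varphi_a=k_i^{-1}$, and the columns $a=\mathrm e_i-\mathrm e_j$ of $\mathcal E$, with $\varphi_a=\nu_{ij}g_{ij}$.

### B. Tools from Analysis and Complexity Theory

Besides the inverse function theorem, we use two classical facts about a $\mathcal C^1$ map from an open subset of $\mathbb R^n$ to $\mathbb R^n$. It sends null sets to null sets, since it is locally Lipschitz. It also sends the set where its Jacobian is singular to a null set, by Sard's theorem [7].

As in [1], $O(n^\omega)$ is the cost of multiplying or inverting $n\times n$ matrices, and $O(n^{\omega_1})$ is the cost of inverting positive-definite ones. Polylogarithmic factors are ignored, and $2\le\omega_1\le\omega<3$.

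## III. Problem Formulation

The following assumptions are those of [1].

**Assumption 1.** For every constant input and every initial state, the network converges to a steady-state.

**Assumption 2.** The functions $k_i^{-1},g_{ij}:\mathbb R\to\mathbb R$ are continuous and nondecreasing. Each is twice differentiable except at its *break points*, of which any bounded interval contains finitely many. The zeros of each $g_{ij}'$ form a null set.

The weights are taken to be positive. The proofs in [1] use this implicitly, and Remark 2 treats other signs.

**Problem 1.** Given $k$ and $g$, recover $\mathcal G$ and $\{\nu_{ij}\}$ from exact steady-state responses to chosen constant inputs.

## IV. The Identification Algorithm and Its Error

For a base output $\mathrm y^{(0)}$, let $d_{ij}=g_{ij}'(\mathrm y^{(0)}_i-\mathrm y^{(0)}_j)$ and
$$\mathcal M=\nabla F(\mathrm y^{(0)})=\nabla k^{-1}(\mathrm y^{(0)})+\mathcal E\operatorname{diag}(\nu_{ij}d_{ij})\mathcal E^\top.\tag{3}$$
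Off the diagonal, $\mathcal M_{ij}$ equals $-\nu_{ij}d_{ij}$ on edges and zero elsewhere. The algorithm estimates this matrix.

**Algorithm 1** (from [1]). Fix a step $\kappa>0$ and a threshold $\tau>0$.

1. Draw $\mathrm w^{(0)}$ from an absolutely continuous distribution on $\mathbb R^n$, such as the standard Gaussian, and measure the steady-state output $\mathrm y^{(0)}$. Below, $\mathrm y^{(i)}$ is the measured response to $\mathrm w^{(0)}+\delta\mathrm w^{(i)}$.
2. If $\nabla k^{-1}(\mathrm y^{(0)})\ne0$, set $Q=0$. For $i\le n$, take $\delta\mathrm w^{(i)}=\kappa\mathrm e_i$ and $\delta\mathrm y^{(i)}=\mathrm y^{(i)}-\mathrm y^{(0)}$.
3. Otherwise, set $Q=\frac1n\mathbf 1\mathbf 1^\top$. For $i<n$, take $\delta\mathrm w^{(i)}=\kappa(\mathrm e_i-\mathrm e_n)$ and $\delta\mathrm y^{(i)}=(\mathrm{Id}-Q)(\mathrm y^{(i)}-\mathrm y^{(0)})$. Put $\delta\mathrm w^{(n)}=\delta\mathrm y^{(n)}=\kappa\mathbf 1$.
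4. Collect these columns in $\delta W$ and $\delta Y$, and compute $M=\delta W\,\delta Y^{-1}-Q$.
5. Return the graph $\hat{\mathcal G}$ of pairs with $|M_{ij}|>\tau$, with weights $\hat\nu_{ij}=-M_{ij}/d_{ij}$.

The next theorem contains [1, Thms. 2 and 3].

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and the weights are positive. With probability 1, $d_{ij}>0$ on every edge, and there is a constant $C$, depending on the network and on $\mathrm w^{(0)}$, such that the following hold for all sufficiently small $\kappa$.*

*i) The vectors $\delta\mathrm y^{(1)},\dots,\delta\mathrm y^{(n)}$ form a basis of $\mathbb R^n$.*

*ii) Every entry of $M-\mathcal M$ is bounded in absolute value by*
$$\|M-\mathcal M\|\le 2C\sqrt n\,\kappa\Big(\|\nabla k^{-1}(\mathrm y^{(0)})\|+\max_{\mathbb E}(\nu_{ij}d_{ij})\,\lambda_{\max}(\mathcal G)\Big).$$

*iii) If the fixed threshold satisfies $\tau<\min_{\mathbb E}\nu_{ij}d_{ij}$, then $\hat{\mathcal G}=\mathcal G$ and $|\hat\nu_{ij}-\nu_{ij}|\le\|M-\mathcal M\|/d_{ij}$ on every edge.*

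*iv) Algorithm 1 performs $O(n^\omega)$ floating point operations.*

The proof needs one lemma. Call $\mathrm y$ *regular* if no $a^\top\mathrm y$ is a break point of $\varphi_a$, if $g_{ij}'(\mathrm y_i-\mathrm y_j)\neq0$ on every edge, and if $\nabla F(\mathrm y)$ is invertible.

**Lemma 1.** *Under Assumption 2, $F$ sends the set of irregular points to a null set.*

*Proof.* Choose some of the terms in (2), possibly none, and freeze the argument of each at one of its break points. The resulting map is $\mathcal C^1$ on the open set where none of the other arguments is a break point. There are countably many such maps, and at each point $F$ agrees with one that is defined there. Hence $F$ sends null sets to null sets.

The first two conditions for regularity fail only on a null set, since each failure confines some $a^\top\mathrm y$ to a null subset of $\mathbb R$. The remaining irregular points are critical points of the $\mathcal C^1$ map with no term frozen, so their image is null by Sard's theorem. ∎

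*Proof of Theorem 1.* By (1) and Lemma 1, $\mathrm y^{(0)}$ is regular with probability 1. Thus $d_{ij}>0$ on edges and $\mathcal M$ is invertible. In particular $\nabla k^{-1}(\mathrm y^{(0)})\mathbf 1=\mathcal M\mathbf 1\ne0$, so the algorithm executes step 2, and $\delta W=\kappa\,\mathrm{Id}$.

By the inverse function theorem, $F$ maps an open neighborhood $U$ of $\mathrm y^{(0)}$ onto an open neighborhood of $\mathrm w^{(0)}$, with a $\mathcal C^1$ inverse. For $\mathrm w$ in the latter, (1) has no solution outside $U$. Indeed, by (2), $F$ is the gradient of the convex function
$$\Phi(\mathrm y)=\sum_{a\in A}\int_0^{a^\top\mathrm y}\varphi_a(t)\,dt .$$
The solutions of (1) therefore minimize $\Phi(\mathrm y)-\mathrm w^\top\mathrm y$ and form a convex set. A convex set that meets an open set in exactly one point has no other points.

For small $\kappa$, the outputs $\mathrm y^{(i)}$ are thus given by the local inverse, so $\|\delta\mathrm y^{(i)}\|=O(\kappa)$. Each $\varphi_a$ is twice differentiable at $a^\top\mathrm y^{(0)}$, so Taylor's theorem gives a constant $C$ with
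$$\|\mathcal M\,\delta\mathrm y^{(i)}-\delta\mathrm w^{(i)}\|\le C\kappa^2,\qquad i=1,\dots,n.\tag{4}$$
Bounding the operator norm by the Frobenius norm, we obtain
$$\mathcal M\,\delta Y=(\mathrm{Id}+R)\,\delta W,\qquad \|R\|\le C\sqrt n\,\kappa.\tag{5}$$
Once $C\sqrt n\,\kappa\le\frac12$, the right-hand side is invertible, which proves i). Multiplying by $\delta Y^{-1}$ gives $\mathcal M=(\mathrm{Id}+R)M$, and hence
$$\|M-\mathcal M\|=\|(\mathrm{Id}+R)^{-1}R\,\mathcal M\|\le2C\sqrt n\,\kappa\,\|\mathcal M\|.$$
Now ii) follows from (3) and $\|\mathcal E\|^2=\lambda_{\max}(\mathcal G)$.

When this bound is less than both $\tau$ and $\min_{\mathbb E}\nu_{ij}d_{ij}-\tau$, step 5 selects exactly the edges. On an edge, $\hat\nu_{ij}-\nu_{ij}=(\mathcal M_{ij}-M_{ij})/d_{ij}$. This proves iii). Finally, step 4 needs one inversion and one product, and the other steps need $O(n^2)$ operations, which proves iv). ∎

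**Remark 1.** The bound in [1] is written as $O\big(\sqrt n\,\kappa(1+\max(\nu_{ij}d_{ij})\lambda_{\max}(\mathcal G))\big)$. That notation absorbs the same two quantities, namely the constant in (4) and $\|\nabla k^{-1}(\mathrm y^{(0)})\|$. As in [1], the operation count excludes the time spent waiting for convergence.

**Remark 2.** Positivity of the weights was needed only to place $\mathrm y^{(i)}$ in $U$. For weights of either sign, the same proof works, with $|\nu_{ij}|$ in ii) and iii), whenever $\mathrm y^{(i)}\to\mathrm y^{(0)}$ as $\kappa\to0$. Some such condition is necessary. Two agents $\dot x_i=-x_i-x_i^3+u_i+w_i$, $y_i=x_i$, joined by a linear edge of weight $-1$, satisfy both assumptions. Yet every small input has stable steady-states near both $(1,-1)$ and $(-1,1)$, and different runs may reach different ones.

**Remark 3.** The proof shows that step 3 has probability zero under Assumptions 1 and 2. That step is intended for consensus-type networks, which have steady-states only for inputs in a hyperplane. The Appendix extends the proof to them.

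## V. Lower Bounds on Measurements and Time

We now turn to arbitrary algorithms, in the setting of [1, Problem 2].

**Problem 2.** The agents, the controllers, an integer $q\ge1$, and numbers $\varepsilon,\Delta t>0$ are given. An algorithm adaptively chooses a $\mathcal C^{q+1}$ input. At intervals of at least $\Delta t$, it may redefine the input or measure the output and its derivatives up to order $q$. Measurements have arbitrary relative errors of size at most $\varepsilon$. The task is to estimate the weights, on which no bound is given.

An algorithm has *finite error* if there is a $K<\infty$ such that, for every weighted graph and all admissible measurement errors, it returns $\max|\hat\nu_{ij}-\nu_{ij}|\le K$ with probability 1. The constant may depend on $n$ and on all the given data. It may not depend on the unknown weights, since any output would then qualify.

**Theorem 2.** *Let $n\ge3$, and consider a possibly randomized algorithm that solves Problem 2 with finite error. For every $m$, there are a network and admissible errors for which it makes more than $m$ measurements with positive probability. The network can be chosen to be complete and linear, with positive weights and zero initial state, and to satisfy Assumptions 1 and 2.*

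**Corollary 1** ([1, Thm. 4]). *An algorithm that solves Problem 2 with finite error makes at least $n-1$ measurements in the worst case. If it is deterministic, its worst-case running time is $\Omega(n^{\omega_1})$.*

*Proof.* For $n\ge3$, take $m=n^3$ and note that each measurement costs at least one operation. For $n=2$, an unbounded weight cannot be estimated without a measurement. ∎

The proof of Theorem 2 uses two lemmas. The first gives networks whose outputs depend on a parameter in a simple way. Take the agents $\dot x_i=-x_i+u_i+w_i$, $y_i=x_i$, with $x(0)=0$ and identity controllers. Fix orthonormal vectors $\xi,\eta\perp\mathbf 1$ and a scale $\rho>0$. For $s=1,2,\dots$, let *network $s$* be the complete graph with weights
$$\nu_{ij}=\rho(1-v_iv_j),\qquad v=\frac{\xi+s\eta}{\sqrt{1+s^2}}.\tag{6}$$
As $v$ is a unit vector, the weights lie in $[\rho/2,3\rho/2]$. The network is thus a stable linear system, and both assumptions hold.

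**Lemma 2.** *Different values of $s$ give different weight vectors. For a fixed input and time, each entry of $y$ and of its first $q$ derivatives has the form $p(s)/(1+s^2)$, where $p$ is a real polynomial of degree at most two.*

*Proof.* Let $L=\rho(n\,\mathrm{Id}-\mathbf 1\mathbf 1^\top)$. The weighted Laplacian of network $s$ is $L_s=L+\rho vv^\top$, since this matrix has off-diagonal entries $-\nu_{ij}$ and zero row sums. Different values of $s$ give nonparallel vectors $v$, hence different Laplacians and different weights.

Since $Lv=\rho nv$, checking on $v$ and on $v^\perp$ shows that
$$e^{-tL_s}=e^{-tL}+\big(e^{-\rho(n+1)t}-e^{-\rho nt}\big)vv^\top .$$
Therefore
$$y(t)=\int_0^te^{-\theta}e^{-\theta L_s}w(t-\theta)\,d\theta=\alpha(t)+vv^\top\beta(t),$$
where $\alpha,\beta\in\mathcal C^q$ do not depend on $s$. Differentiating in $t$ and substituting (6) proves the claim. ∎

The second lemma shows that such a function has few values after rounding. Put $\langle0\rangle=0$ and
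$$\langle z\rangle=\operatorname{sgn}(z)\,(1+\varepsilon)^{\lfloor\log_{1+\varepsilon}|z|\rfloor}\qquad(z\ne0).$$
Then $|\langle z\rangle-z|\le\varepsilon|z|$. Rounding every entry is therefore an admissible error, whether relative error is measured entrywise or in norm.

**Lemma 3.** *Let $\psi(s)=p(s)/(1+s^2)$, where $p$ is a real polynomial of degree at most two. Then $\langle\psi(1)\rangle,\dots,\langle\psi(S)\rangle$ take at most $B(S)=8\log_{1+\varepsilon}S+8$ distinct values.*

*Proof.* Assume $p\neq0$. Set aside the integers, at most four, that lie at distance less than 1 from a complex root of $p$. For any remaining $s,s'\in\{1,\dots,S\}$ and any root $z$,
$$|s-z|\le|s'-z|+S-1\le S|s'-z| .$$
Also $1+s'^2\le S^2(1+s^2)$, so $0<|\psi(s)|\le S^4|\psi(s')|$. The exponent in $\langle\psi(s)\rangle$ thus takes at most $4\log_{1+\varepsilon}S+2$ values. Allowing for two signs and the four excluded points gives $B(S)$. ∎

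*Proof of Theorem 2.* Suppose the algorithm has error at most $K$ and almost surely makes at most $m$ measurements on each network (6) when its readings are rounded. It then reads at most $r=mn(q+1)$ numbers.

Choose $S$ with $B(S)^r<S$, which is possible because $B$ grows logarithmically. This choice does not involve $\rho$. The weight vectors of networks $1,\dots,S$ are distinct and scale linearly with $\rho$. We can thus choose $\rho$ so that any two of them differ by more than $2K$ on some edge.

There are only finitely many of these networks, so some outcome of the algorithm's random choices makes it succeed within $m$ measurements on all of them. Fix that outcome, and group the networks by the numbers read so far. Within a group, the algorithm applies the same input and requests the same next number. By Lemmas 2 and 3, that number splits the group into at most $B(S)$ parts.

At the end there are at most $B(S)^r<S$ groups. Two of the networks therefore give identical readings and receive the same estimate. This estimate cannot be within $K$ of both weight vectors, a contradiction. ∎

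**Remark 4.** Deleting the factor $e^{-\theta}$ in Lemma 2 gives the same result for the single integrators used in [1].

**Remark 5.** Like the argument in [1], this proof needs $\varepsilon>0$ and arbitrarily large weights. It gives no lower bound for exact data. Theorem 2 also shows that Algorithm 1, which makes at most $n+1$ measurements, does not have finite error in the sense of Problem 2. The optimality asserted in [1, Cor. 1] thus compares a cost for exact data with a lower bound for noisy data. We make no stronger optimality claim.

## VI. Conclusion

For positively weighted networks satisfying Assumptions 1 and 2, the guarantees for the Sharf–Zelazo algorithm follow from generic invertibility of the steady-state map and the identity (5). Their lower bound for noisy data and unbounded weights follows from counting rounded readings. The count shows that, in this model, the worst-case number of measurements is unbounded for every $n\ge3$.

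## Appendix: Consensus-Type Networks

This extension is not needed for Theorems 1 and 2. Suppose every $k_i^{-1}$ is constant. Then $F(\mathrm y+t\mathbf 1)=F(\mathrm y)$, and $F$ takes values in a hyperplane $H$ with normal $\mathbf 1$. Require Assumption 1 only for inputs in $H$, and draw $\mathrm w^{(0)}$ from an absolutely continuous distribution on $H$. The algorithm now executes step 3. We show that Theorem 1 still holds, with $\|\nabla k^{-1}(\mathrm y^{(0)})\|$ replaced by 1.

The map $\tilde F(\mathrm y)=F(\mathrm y)+Q\mathrm y$ has the form (2), with the extra term $a=\mathbf 1$, $\varphi_a(t)=t/n$. Lemma 1 therefore applies to it. Shifts along $\mathbf 1$ preserve regularity, and $\tilde F(\mathrm y+t\mathbf 1)=\tilde F(\mathrm y)+t\mathbf 1$. The null set in the lemma is thus a union of lines parallel to $\mathbf 1$. By Fubini's theorem, it meets $H$ in a null subset of $H$.

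Replace $\mathrm y^{(0)}$ by $(\mathrm{Id}-Q)\mathrm y^{(0)}$, which changes neither $\mathcal M$ nor $\delta Y$. Then $\tilde F(\mathrm y^{(0)})=\mathrm w^{(0)}$, and
$$\tilde F(\mathrm y^{(0)}+\delta\mathrm y^{(i)})=\mathrm w^{(0)}+\delta\mathrm w^{(i)},\qquad i=1,\dots,n.$$
The proof of (4) now applies to $\tilde F$, whose Jacobian at $\mathrm y^{(0)}$ is $\mathcal M+Q$. Moreover,
$$\delta W^\top\delta W=\kappa^2\operatorname{diag}(\mathrm{Id}_{n-1}+\mathbf 1\mathbf 1^\top,\,n)\ge\kappa^2\,\mathrm{Id},$$
so $\|\delta W^{-1}\|\le1/\kappa$. Hence (5) holds with $\mathcal M+Q$ in place of $\mathcal M$. The rest of the proof applies to $M+Q$ and $\mathcal M+Q$, using $\|Q\|=1$. ∎
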